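# The Bias of the Graphical Horseshoe Estimator on Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical horseshoe estimator of Li, Craig and Bhadra is designed to leave the large elements of a precision matrix almost unshrunk. We ask whether it does so when these elements form a clique, and show that it does not, even with many more observations than features. Suppose $k$ of the $p$ features form a clique with common element $\rho$, where $k^2/n\to\alpha$ and $p=n^{b+o(1)}$ with $1/2\le b<1$. The estimate of $\rho$ converges to $(1-2\alpha)\rho$ if $\alpha<1/(4b)$, and to zero if $\alpha>1/(4b)$. For fixed $n$ and $p$, we find the exact limit of the estimator as $k$ features become collinear. Each edge among them removes four degrees of freedom, and with 50 observations the estimate stays bounded however strong a dependence among six features becomes. Heavier tails do not cure the problem: every element-wise shrinkage prior fails in this way when $n<(k-3)(k+1)$.

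*Keywords:* Bayesian robustness; collinearity; global-local shrinkage; phase transition; precision matrix.

## 1 Introduction

The horseshoe prior is popular largely because it shrinks noise heavily and strong signals hardly at all. In the normal means model, the difference between the posterior mean and the observation vanishes as the observation grows (Carvalho et al., 2010). This property is called tail robustness.

Li et al. (2019) placed horseshoe priors on the off-diagonal elements of a precision matrix and argued that tail robustness carries over. Their Theorem 4.1 takes the diagonal as known and considers one element at a time. From it they conclude that when $n\gg p$, the estimate of a nonzero element is close to an unbiased one. Their simulations support this conclusion, notably for cliques of three features with off-diagonal elements equal to $0.75$.

In this paper, we ask what happens when the clique is larger. We study the posterior mean that their sampler computes, with unknown diagonal and a half-Cauchy global scale. An element-wise analysis suggests that clique size is irrelevant, since each element remains of order $n^{1/2}$ standard errors from zero. In fact the relative bias on a clique of size $k$ is governed by $2k^2/n$. The elements of the clique share a common magnitude, about which the data carry only $n$ observations' worth of information. The prior applies $k(k-1)/2$ polynomial tails to this one quantity, and their product is no longer heavy.

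Section 1.1 reviews earlier work, and Section 2 defines the estimator. Section 3 gives the main result, the limit of the estimator on a growing clique. Section 4 treats fixed samples and general element-wise priors. Section 5 gives numerical values, and Section 6 lists open questions.

### 1.1 Related Works in Shrinkage and Bayesian Robustness

Banerjee and Ghosal (2015) obtained posterior contraction rates for sparse precision matrices, and Sagar et al. (2024) did so for the graphical horseshoe. The latter result assumes a small fixed global scale, eigenvalues bounded under both the truth and the prior, and $o(n/\log p)$ nonzero elements. The cliques studied here have bounded elements, but one large eigenvalue and of order $n$ edges. Carter and Rossell (2026) showed that restricting an element-wise prior to positive definite matrices can shift its mass toward sparser graphs. To our knowledge, the bias of the full graphical horseshoe posterior mean at large elements has not been determined.

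The mechanism has precedents in the theory of conflict between prior and data. O'Hagan (1990) showed that the tail exponents of agreeing sources of information add. Andrade and O'Hagan (2006) showed that a polynomial tail retains some influence on a scale parameter, however extreme the conflict. Desgagné (2015) removed this influence with logarithmically heavier tails, and Gagnon (2023) studied products of such priors in regression. Theorem 4.2 shows that no choice of tails removes it for precision matrices.

## 2 The Graphical Horseshoe Estimator

### 2.1 The Hierarchical Model

Let $Y$ be an $n\times p$ matrix with independent $\mathrm{Normal}(0,\Omega^{-1})$ rows, and let $S=Y'Y$. The diagonal elements of $\Omega$ have flat priors. For $i<j$,
$$\omega_{ij}\sim \mathrm{Normal}(0,\lambda_{ij}^2\tau^2),\qquad \lambda_{ij}\sim C^+(0,1),\qquad \tau\sim C^+(0,1),$$
and $\Omega$ is restricted to the cone $\mathcal S_p$ of positive definite matrices. Write $h_\tau$ for the density of $\omega_{ij}$ given $\tau$ before this restriction. The prior used by the sampler of Li et al. (2019) is the measure
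$$\Pi(d\Omega,d\tau)=1_{\Omega\in\mathcal S_p}\prod_{i<j}h_\tau(\omega_{ij})\,\frac{2\,d\Omega\,d\tau}{\pi(1+\tau^2)}.$$
It has infinite mass. When $S$ is nonsingular, as it is throughout this paper, the likelihood $|\Omega|^{n/2}\exp\{-\mathrm{tr}(S\Omega)/2\}$ decays exponentially in $\mathrm{tr}\,\Omega$. The posterior is then proper and has all moments in $\Omega$. The estimator is $\hat\Omega=\mathrm E(\Omega\mid Y)$.

### 2.2 Bounds on the Horseshoe Density

The density $h_\tau(w)=h_1(w/\tau)/\tau$ is even and decreasing in $|w|$. With $c_h=(2\pi^3)^{-1/2}$, Theorem 1 of Carvalho et al. (2010) states that
$$(c_h/2)\log(1+4/w^2)<h_1(w)<c_h\log(1+2/w^2).\tag{1}$$
Consequently,
$$\frac{2c_h\tau}{w^2+4\tau^2}\le h_\tau(w)\le\min\Big\{\frac{2c_h\tau}{w^2},\frac1{|w|}\Big\},\tag{2}$$
and for $w\sim h_\tau$,
$$c\min(1,\tau/x)\le\Pr(|w|>x)\le C\tau/x,\qquad \Pr(|w|\le x)\le C(x/\tau)\log(2+\tau/x).\tag{3}$$
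Here and below, $c$ and $C$ are positive constants that may change from line to line.

## 3 Bias on a Large Clique

We take the clique structure with negative partial correlations from Li et al. (2019), with a single clique whose size grows.

**Theorem 3.1.** *Fix $\rho\in(0,1)$, $\alpha>0$ and $b\in[1/2,1)$. Let the true precision matrix $\Omega_0$ have unit diagonal, elements $\rho$ for distinct $i,j\le k$, and zeros elsewhere. Suppose that $n\to\infty$, $k^2/n\to\alpha$, $p\ge3k$ and $\log p/\log n\to b$. Then the following limits hold in probability.*

*(1) If $\alpha<1/(4b)$, then $\hat\omega_{12}\to(1-2\alpha)\rho$ and $\hat\omega_{11}\to1-2\alpha\rho$.*

*(2) If $\alpha>1/(4b)$, then $\hat\omega_{12}\to0$ and $\hat\omega_{11}\to1-\rho$.*

*(3) In both cases, the posterior expected distances of $\omega_{12}$ and $\omega_{11}$ from these limits tend to zero. Hence central credible intervals of any fixed level have coverage tending to zero.*

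The proof is in Section S.1 of the Supplementary Material. The estimation problem itself is easy. Since $p/n\to0$, the unbiased estimator $(n-p-1)S^{-1}$ has error $O_P(n^{-1/2})$ in each element. When $b>1/2$, the fraction of nonzero elements also tends to zero, so the matrix is sparse in the usual sense.

Part (1) has a simple explanation, which the proof makes rigorous. If the clique elements are near $x\rho$, the likelihood in $x$ is approximately $x^{n/2}e^{-nx/2}$. Each edge contributes a prior factor $x^{-2}$. The product $x^{n/2-k(k-1)}e^{-nx/2}$ peaks near $x=1-2\alpha$.

Part (2) shows that the clique can disappear before this factor reaches zero. Deleting the whole clique lowers the log likelihood by only about $(n/4)\log n$. Keeping it costs about $k^2\log p$ in log prior mass, because the zero elements hold $\tau$ near $k/p^2$. The two costs are equal at $\alpha=1/(4b)$. For $b>1/2$ the limit therefore jumps, from $\{1-1/(2b)\}\rho$ to zero.

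## 4 Bias in the Strong Signal Limit

Tail robustness concerns a fixed sample size and a growing signal. Let $v\in\mathbb R^p$ have $v_p=1$ and support $A$ of size $k\ge2$. Fix an $n\times(p-1)$ matrix $X$ and a vector $z\in\mathbb R^n$ such that $(X,z)$ has rank $p$. Consider the data
$$Y_\sigma=\big(X,\ \sigma z-Xv_{(-p)}\big),\qquad\sigma\to0,\tag{4}$$
where $(-p)$ omits the last index. Then $Y_\sigma v=\sigma z$, so the features in $A$ become collinear. If the rows of $X$ are a centered normal sample and $z$ is an independent standard normal vector, $Y_\sigma$ is a normal sample whose precision matrix is $\sigma^{-2}vv'$ plus a fixed matrix.

Let $r$ be the residual sum of squares of $z$ on the columns of $X$ indexed by $A\setminus\{p\}$. Under the sampling model, $r\sim\chi^2_{n-k+1}$, so $(n-k-1)/(\sigma^2r)$ is unbiased for $\sigma^{-2}$ when $n>k+1$. The benchmark for $\sigma^2\hat\Omega$ is thus $\{(n-k-1)/r\}vv'$.

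**Theorem 4.1.** *Let $n\ge p\ge3k/2$ and $\nu=n+k+1-2k(k-1)$. For the data in Equation (4), as $\sigma\to0$:*

*(1) If $\nu>0$, the posterior distribution of $\sigma^2r\,\omega_{pp}$ converges to $\chi^2_\nu$, and $\sigma^2\hat\Omega\to(\nu/r)vv'$.*

*(2) If $\nu\le0$, then $\sigma^2\hat\Omega\to0$.*

*(3) If $\nu<-2$, then $\hat\Omega$ remains bounded.*

The proof is in Section S.2. A flat prior on the precision matrix of the $k$ features would give $n+k+1$ degrees of freedom. By Part (1), the horseshoe removes four for every edge. In Part (3), the true elements diverge and their estimates do not follow at all.

Li et al. (2019) suggest trying other priors, such as the horseshoe+ (Bhadra et al., 2017) and the Dirichlet–Laplace (Bhattacharya et al., 2015). Call a nonzero measure an *element-wise shrinkage prior* if it has the form
$$1_{\Omega\in\mathcal S_p}\int\prod_{i<j}P_{ij,\theta}(d\omega_{ij})\prod_i g_{i,\theta}(\omega_{ii})\,d\omega_{ii}\;F(d\theta).$$
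Here $F$ is a finite measure on arbitrary hyperparameters, $0\le g_{i,\theta}\le1$, and each $P_{ij,\theta}$ is a symmetric unimodal probability distribution, possibly with an atom at zero. The class contains both priors just mentioned, the Bayesian graphical lasso (Wang, 2012), and spike-and-slab priors with symmetric unimodal components.

**Theorem 4.2.** *Let $n\ge p\ge k$ and $\nu_*=n+k+1-k(k-1)$. Let $\hat\Omega$ be the posterior mean under any fixed element-wise shrinkage prior. For the data in Equation (4), as $\sigma\to0$:*

*(1) If $\nu_*<0$, then $\sigma^2\hat\Omega\to0$. If $\nu_*<-2$, that is, $n<(k-3)(k+1)$, then $\hat\Omega$ remains bounded.*

*(2) If $X'z=0$, then $\liminf\sigma^2r\,\hat\omega_{pp}\le\max(\nu_*,0)$.*

The proof is in Section S.3. The bound in Part (2) is below the benchmark $n-k-1$ whenever $k\ge4$ and $n>k+1$. The constant $\nu_*$ is sharp. For independent Student priors of fixed scale with tails $|w|^{-a}$, the proof of Theorem 4.1 gives $n+k+1-ak(k-1)$ in place of $\nu$, and $a$ can be arbitrarily close to one.

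## 5 Numerical Illustration

Table 1 evaluates the formulas of Section 4. Its entries are exact limits, rounded, and involve no simulation.

**Table 1.** Limiting ratio $\max(\nu,0)/(n-k-1)$ of the graphical horseshoe estimate to the benchmark. The last two columns give the clique sizes from which Theorems 4.1 and 4.2 force the limit to be zero.

| $n$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ | $k=8$ | $k=10$ | Horseshoe | Every element-wise prior |
|---|---|---|---|---|---|---|---|---|
| 50 | 0.91 | 0.69 | 0.36 | 0 | 0 | 0 | 6 | 9 |
| 120 | 0.97 | 0.88 | 0.75 | 0.59 | 0.15 | 0 | 9 | 13 |
| 1000 | 1.00 | 0.99 | 0.97 | 0.95 | 0.91 | 0.84 | 24 | 33 |

For cliques of three and $n=120$, the limiting bias is about 3%, in line with the favorable simulations of Li et al. (2019). It grows quickly with $k$.

To illustrate Theorem 3.1, take $\rho=0.75$ and $p\sim n^{3/4}$. The estimate tends to $0.375$ when $k\sim0.5\,n^{1/2}$, and to zero when $k\sim0.6\,n^{1/2}$.

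## 6 Conclusions

Whether the graphical horseshoe preserves a large element depends on how many other large elements share its magnitude. On a strongly dependent clique, $n\gg p$ does not ensure small bias, and $n$ must also be large compared with $k^2$. Such cliques arise when several features nearly satisfy a linear constraint, for example when a total is recorded along with its parts.

Our results do not cover $p>n$ or the boundary $\alpha=1/(4b)$. The form of the bias suggests that credible intervals already lose coverage when $k\gg n^{1/4}$, but we have not proved this. Theorem 4.2 shows that a general remedy must lie outside the element-wise class. Priors that add sparse low-rank terms to $\Omega$ are natural candidates.

---

# Supplementary Material

## S.1 Proof of Theorem 3.1

Steps 1–4 decide whether the posterior keeps the clique, by computing log posterior masses to accuracy $o(n\log n)$. Step 5 finds the magnitude of the clique, which requires accuracy $o(n)$. Step 6 passes to single elements. Throughout, $n$ is large and $\|\cdot\|$ is the Euclidean or operator norm.

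Put $\ell=\log n$, $A=\{1,\dots,k\}$, $B=A^c$, and
$$s=\tbinom k2,\qquad N=\tbinom{p-k}2,\qquad K=\lceil n\ell^2\rceil,\qquad R=\ell^8,\qquad\tau_*=k/p^2,\qquad\epsilon=(1-b)/10 .$$
Since $p\ge3k$, we have $N\ge4s$ and $N\ge p^2/5$. Also $p\ell=o(n)$.

Let $u=k^{-1/2}1_A$. Let $\Omega_*$ be diagonal, with entries $1-\rho$ on $A$ and $1$ on $B$. Then $\Omega_0=\Omega_*+\rho k\,uu'$. It has eigenvalue $T_0=1-\rho+\rho k$ on $u$, and eigenvalues in $[1-\rho,1]$ on $u^\perp$.

For symmetric $D$, write $\tilde D=\Omega_0^{-1/2}D\Omega_0^{-1/2}$, so that $\|\tilde D\|_F\le C\|D\|_F$. Let $\Delta=\Omega-\Omega_0$ and $G=\Omega_0^{1/2}S\Omega_0^{1/2}/n-I$. Let $\mu_1\le\dots\le\mu_p$ be the eigenvalues of $\tilde\Omega$. The likelihood ratio of $\Omega$ to $\Omega_0$ is
$$\Lambda(\Omega)=\exp\big[-\tfrac n2\{L(\Omega)+\mathrm{tr}(G\tilde\Delta)\}\big],\qquad L(\Omega)=\sum_i(\mu_i-1-\log\mu_i).$$

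**Step 1. The marginal likelihood.** Let $Z=\int\Lambda\,d\Pi$. Suppose $U$ is a nonrandom set of finite positive prior mass on which $\|\tilde\Delta\|_F\le2$. By Jensen's inequality,
$$\log Z\ge\log\Pi(U)-\tfrac n2\sup_UL-O_P(n^{1/2}),$$
because the average of $\mathrm{tr}(G\tilde\Delta)$ over $U$ has mean zero and variance at most $8/n$. We use two sets.

For the first, take $\tau\le n^{-5}$ and every element of $\Omega$ within $n^{-2}$ of that of $\Omega_*$. By (3), $\Pi(U)\ge e^{-o(n)}$. On this set $L=\log T_0+O(1)=\ell/2+O(1)$.

For the second, take $\tau\in[\tau_*/\ell^2,2\tau_*/\ell^2]$, $|\Delta_{ii}|\le1/n$, $|\Delta_{ij}|\le1/(k\ell)$ for $i\ne j$, and $\|\Delta\|_F\le C/\ell$. By (2), each clique element meets its constraint with probability at least $c/(p^2\ell^3)$. By (3), all other off-diagonal elements meet theirs with joint probability at least $e^{-Ck^2/\ell}$. Given these constraints, their sum of squares has expectation $O(\ell^{-3})$ by (2), so the Frobenius constraint holds with probability at least $1/2$. Thus $\log\Pi(U)\ge-\{\alpha b+o(1)\}n\ell$, and $L=o(1)$ on $U$.

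Both sets consist of positive definite matrices. With probability tending to one, therefore,
$$\log Z\ge\{\gamma_0-o(1)\}n\ell,\qquad\gamma_0=-\min(1/4,\alpha b).\tag{S.1}$$

**Step 2. A typical event for the data.** Let $C_1$ be a large constant. Let $\mathcal E$ be the event that $\|G\|\le C(p/n)^{1/2}$ and that
$$|\mathrm{tr}(G\tilde D)|\le\ell^4\|\tilde D\|_F\quad\text{for all symmetric }D\text{ with at most }C_1K\text{ nonzero elements}.\tag{S.2}$$
Its probability under $\Omega_0$ tends to one. The first condition is the standard bound for a Wishart matrix. For the second, fix $D$ with $\|\tilde D\|_F=1$. Bernstein's inequality gives $|\mathrm{tr}(G\tilde D)|\le C\{(x/n)^{1/2}+x/n\}$ outside an event of probability $2e^{-x}$. Take $x=CK\ell$ and a union bound over $1/2$-nets for all supports, which together have at most $(5p^2)^{C_1K}$ points.

Following the usual argument of Ghosal et al. (2000), for a nonrandom set $\mathcal C$ we use
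$$\mathrm E_{\Omega_0}\Big(1_{\mathcal E}\int_{\mathcal C}\Lambda\,d\Pi\Big)=\int_{\mathcal C}P_\Omega(\mathcal E)\,d\Pi .$$
Say that $\mathcal C$ has *exponent at most $\gamma$* if this quantity is at most $\exp[\{\gamma+o(1)\}n\ell]$. If $\gamma<\gamma_0$, Markov's inequality and (S.1) show that $\Pi(\mathcal C\mid Y)\le e^{-n}$ with probability tending to one. We then call $\mathcal C$ *negligible*.

If $e$ is a unit eigenvector of $\tilde\Omega$ with eigenvalue $\mu$, then $n\mu\,e'(I+G)e\sim\chi^2_n$ under $P_\Omega$. On $\mathcal E$, this variable lies in $[n\mu/2,2n\mu]$. Chernoff's bounds give
$$P_\Omega(\mathcal E)\le\min\{(C\mu_1)^{n/2},\ \exp(n-n\mu_p/8)\}.\tag{S.3}$$

**Step 3. Localization.** We show that the complement of
$$\mathcal D=\big\{\mu_p\le\ell^2,\ \ \|\tilde\Delta\|_F\le R,\ \ \min_{i<j}|\omega_{ij}|\ge\tau e^{-n^2}\big\}$$
is negligible.

Since $\Omega\preceq\mu_p\Omega_0$, every element of $\Omega$ is at most $\mu_p$ in absolute value. Hence $\Pi(\mu_p\le x)\le x^p$. Summing (S.3) over unit intervals of $\mu_p$ gives
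$$\int_{\mu_p>\ell^2}\mu_pP_\Omega(\mathcal E)\,d\Pi\le e^{-cn\ell^2}.\tag{S.4}$$
On $\{\mu_p\le\ell^2\}$, the diagonal has volume at most $\ell^{2p}=e^{o(n)}$. We may therefore discard any event that has probability $O(e^{-cK})$ under independent $h_\tau$ elements, uniformly in $\tau$. By (3), this takes care of the third condition in $\mathcal D$.

For the second condition, we claim that outside such an event, and on $\mathcal E$,
$$|\mathrm{tr}(G\tilde\Delta)|\le C\ell^5\|\tilde\Delta\|_F.\tag{S.5}$$
If $p^2\le C_1K$, this follows from (S.2). Otherwise we use the compressibility of heavy-tailed samples (see Gribonval et al., 2012) and the block decomposition of Candès et al. (2006). By (3) and binomial tail bounds, the following hold outside an event of probability $O(e^{-cK})$:

- For every $j\ge K$, the $j$th largest of the $|\omega_{il}|$, $i<l$, is at most $C\tau p^2/j$. The failure probability for a given $j$ is at most $e^{-j}$ when $C$ is large.
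- At least $K$ of the $N$ pairs within $B$ have $|\omega_{ij}|\ge c\tau p^2/K$. Their expected number is at least $2K$ when $C_1$ is large and $c$ is small.

Since $\tilde\Delta_{BB}=\Delta_{BB}$, the second statement gives $\|\tilde\Delta\|_F\ge c\tau p^2K^{-1/2}$.

Write $\Delta=\sum_{j\ge0}\Delta^{(j)}$. The term $\Delta^{(0)}$ holds the diagonal, the block $A\times A$ and the pairs of rank at most $K$ in the above ordering. For $j\ge1$, $\Delta^{(j)}$ holds the remaining pairs with rank in $(jK,(j+1)K]$. Then
$$\|\tilde\Delta^{(j)}\|_F\le C\tau p^2K^{-1/2}/j\le C\|\tilde\Delta\|_F/j\qquad(j\ge1).$$
By the triangle inequality, $\sum_{j\ge0}\|\tilde\Delta^{(j)}\|_F\le C\ell\|\tilde\Delta\|_F$. Applying (S.2) to each term proves (S.5).

When $\mu_p\le\ell^2$, we have $L\ge\|\tilde\Delta\|_F^2/(2\ell^2)$. If also $\|\tilde\Delta\|_F>R$, then (S.5) gives $\Lambda\le e^{-n\ell^2}$ on $\mathcal E$. So $\mathcal D^c$ is negligible. Together with (S.4), this yields
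$$\mathrm E\{(1+\mu_p)1_{\mathcal D^c}\mid Y\}\to0\quad\text{in probability}.\tag{S.6}$$

**Step 4. Whether the clique is kept.** Let $P=I-uu'$, $T=u'\Omega u$, $\xi=P\Omega u/\sqrt T$ and $\Omega_\perp=P\Omega P$. With $Q=(q_{ij})=\Omega_\perp-\Omega_*$,
$$\Omega=\Omega_*+Tuu'+\sqrt T(u\xi'+\xi u')+Q.\tag{S.7}$$
On $\mathcal D$,
$$\mu_1T_0\le T\le\ell^2T_0,\qquad\|\xi\|\le\ell,\qquad\|Q\|_F\le2R.$$
The bound on $\xi$ follows from $\xi\xi'\preceq\Omega_\perp\preceq\mu_pI$. The bound on $Q$ follows from $Q=P\Delta P-(1-\rho)uu'$.

For $i\in A$ and $j\in B$, (S.7) reads $\omega_{ij}=a_j+q_{ij}$, where $a_j=(T/k)^{1/2}\xi_j$. Let
$$H=\{j\in B:|a_j|\ge n^{2\epsilon}/k\}.$$
These are the outside features that $\Omega$ attaches to the clique.

Partition $\mathcal D$ according to $H$ and the position of $(\sqrt T,\xi)$ in a grid of mesh $n^{-2}$. There are $e^{O(p\ell)}=e^{o(n)}$ cells. Fix a nonempty cell and a point in it, and let $T$ and $\xi$ denote the values at that point. Let $m_{ij}$ be the elements of $Tuu'+\sqrt T(u\xi'+\xi u')$. Throughout the cell, $\mu_1\le(T+1)/T_0$ and $\sum_{i<j}(\omega_{ij}-m_{ij})^2\le9R^2$. With $\delta=R/k$, the prior mass of the cell given $\tau$ is therefore at most
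$$\ell^{2p}e^{9k^2}\prod_{i<j}\psi(m_{ij}),\qquad\psi(m)=\int e^{-(w-m)^2/\delta^2}h_\tau(w)\,dw\le1.$$
For $m\ne0$, splitting the integral at $|w|=|m|/2$ gives $\psi(m)\le C\delta h_\tau(m/2)+e^{-m^2/(4\delta^2)}$. We bound three groups of factors.

*Pairs within $B$.* Here $m_{ij}=0$. By (3), $1-\psi(0)\ge c\min(1,\tau/\delta)$ and $\psi(0)\le C(\delta/\tau)\log(2+\tau/\delta)$. Together these give $\psi(0)\le(1+c\tau/\delta)^{-1/2}$. Since $N\ge4s$, Bernoulli's inequality yields
$$\psi(0)^N\le\{1+c\tau N/(4s\delta)\}^{-2s}\le\min(1,CR\tau_*/\tau)^{2s}.$$

*Pairs in $A\times H$.* The bound $h_\tau(w)\le1/|w|$ gives $\psi(m_{ij})\le n^{-\epsilon}$.

*Pairs within $A$, when $T\ge R^2$.* Here $m_{ij}=T/k+(T/k)^{1/2}(\xi_i+\xi_j)$. Since $\|\xi\|\le\ell$, all but $8k^2\ell^2/R^2$ pairs have $m_{ij}\ge T/(2k)$. For those pairs, (2) gives $\psi(m_{ij})\le CRk\bar\tau/T^2$, where $\bar\tau=\max(\tau,\tau_*/n)$. This bound is at least $n^{-C}$, so it absorbs the term $e^{-m_{ij}^2/(4\delta^2)}\le e^{-R^2/16}$. For the same reason, extending it to the exceptional pairs costs only a factor $e^{o(n)}$.

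Thus a cell with $T\ge R^2$ has prior mass, given $\tau$, at most
$$e^{o(n\ell)}\Big(\frac k{pT}\Big)^{2s}\min\Big(\frac{\bar\tau}{\tau_*},\frac{\tau_*}{\bar\tau}\Big)^sn^{-\epsilon k|H|},\tag{S.8}$$
uniformly in the cell and in $\tau$. Write $T=kn^{-y}$, so that $-o(1)\le y\le1/2$. By (S.3) and (S.8), the cell has exponent at most
$$\gamma(y)=-y/2+\alpha(y-b)=-\alpha b-(1/2-\alpha)y .$$
Cells with $T<R^2$ have exponent at most $-1/4$, by (S.3) alone.

Suppose $\alpha>1/(4b)$, so that $\gamma_0=-1/4$. Then $\gamma(0)<\gamma_0$ and $\gamma(1/2)\le\gamma_0$. By linearity, the union of the cells with $y\le1/4$ is negligible. Hence $u'\Omega u/k\le2n^{-1/4}$ outside a negligible set.

Suppose instead that $\alpha<1/(4b)$, so that $\gamma_0=-\alpha b>-1/4$ and $\alpha<1/2$. The cells with $T<R^2$ are negligible. On the part of another cell where $\mu_1<n^{-\epsilon}$, (S.3) improves the exponent to
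$$-\max(y,\epsilon)/2+\alpha(y-b)\le\gamma_0-(1/2-\alpha)\epsilon.$$
Using also the last two factors in (S.8), we conclude that for each fixed $\eta>0$, outside a negligible set,
$$\mu_1\ge n^{-\epsilon},\qquad n^{-\epsilon}\le\tau/\tau_*\le n^\epsilon,\qquad|H|\le\eta k.\tag{S.9}$$

**Step 5. The magnitude of the clique.** Let $\alpha<1/(4b)$ and $\kappa=1-2\alpha$, and suppose that $\mathcal E$ holds. From now on $T=u'\Omega u$ again.

Fix a set $H\subset B$. Write $P\Omega u=\sqrt T\zeta+w$, with $\zeta$ supported on $A\cup H$ and $w$ supported on $B\setminus H$. In the coordinates $(T,\zeta,w,\Omega_\perp)$, Lebesgue measure has density proportional to $T^{(k+|H|-1)/2}$. Let $\Omega(t)$ be the matrix obtained by replacing $T$ with $t$ and keeping the other coordinates fixed.

Take a point of $\mathcal D$ that satisfies (S.9) and whose set of attached features is $H$. We compare the posterior density at this point with that at $\Omega(t)$, for the same $\tau$ and any $t\in[\kappa T_0,\kappa T_0+1]$. Both $T$ and $t$ lie in $[n^{-\epsilon}T_0,\ell^2T_0]$. All errors below are uniform.

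*Determinant.* On $u^\perp$, put $|x|_*^2=x'\Omega_\perp^{-1}x$, and let $\xi(t)=\zeta+w/\sqrt t$. With determinants of $\Omega_\perp$ taken on $u^\perp$,
$$|\Omega(t)|=t\,|\Omega_\perp|\,\{1-|\xi(t)|_*^2\}.$$
At $t=T$, the last factor equals $1/(T\,u'\Omega^{-1}u)\ge\mu_1/\mu_p\ge n^{-\epsilon}/\ell^2$. The definition of $H$ gives $\|w\|^2\le pn^{4\epsilon}/k$, and $\Omega_\perp\succeq cn^{-\epsilon}I$ on $u^\perp$. Therefore
$$|\xi(t)-\xi(T)|_*^2\le Cpn^{6\epsilon}/k^2=n^{-4\epsilon+o(1)}.$$
The last factor thus changes by at most $n^{-2\epsilon+o(1)}$. So $\Omega(t)$ is positive definite, and $|\Omega(T)|/|\Omega(t)|=\{1+o(1)\}T/t$.

*Trace.* We have $u'Su=n(1+u'Gu)/T_0$ and $u'S\zeta=nT_0^{-1/2}u'G\Omega_0^{-1/2}\zeta$. Since $\|\zeta\|\le\ell$ and $\ell^2\|G\|\to0$,
$$\mathrm{tr}\{S\Omega(T)\}-\mathrm{tr}\{S\Omega(t)\}=n(T-t)/T_0+o(n).$$

*Prior.* The only off-diagonal elements that change are
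$$\omega_{ij}(t)=\begin{cases}t/k+(t/k)^{1/2}(\zeta_i+\zeta_j)+q_{ij},&i,j\in A,\\ a_j(t/T)^{1/2}+q_{ij},&i\in A,\ j\in H.\end{cases}$$
We bound the ratios $h_\tau\{\omega_{ij}(T)\}/h_\tau\{\omega_{ij}(t)\}$, noting that $\tau\le n^\epsilon/k$.

- Suppose $i,j\in A$ and $|\zeta_i|,|\zeta_j|,|q_{ij}|\le n^{-2\epsilon}$. The two elements are $\{1+o(1)\}T/k$ and $\{1+o(1)\}t/k$, and both are of larger order than $\tau$. By (2), the ratio is $\{1+o(1)\}(t/T)^2$.
- Suppose $i\in A$, $j\in H$ and $|q_{ij}|\le|a_j|/2$. Since $\tau\le|a_j|$, (2) bounds the ratio by $C(1+t/T)$.
- The remaining pairs number at most $k\ell^2n^{4\epsilon}+4R^2n^{4\epsilon}+16R^2k^2n^{-4\epsilon}=O(n^{1-\epsilon})$. Each has ratio at most $n^C$, by (1), (2), (S.9) and the third condition in $\mathcal D$.

Put $x=T/T_0$. Combining the Jacobian, determinant, trace and prior, and using $n/2-2s=\{\kappa+o(1)\}n/2$, the log ratio of the posterior densities at $T$ and $t$ is at most
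$$\frac n2\{\kappa\log(x/\kappa)-x+\kappa\}+\{C\eta+o(1)\}\,n\,(1+|\log x|).$$

Fix $d>0$. For $|x-\kappa|\ge d$, the first expression in braces is at most $-c_d(1+|\log x|)$ for some $c_d>0$. For small enough $\eta$, the density ratio is then at most $e^{-cn}$. Integrate over $t$ in its unit interval, over $T\le\ell^2T_0$ and over the other coordinates, and then sum over $H$. The points of $\mathcal D$ that satisfy (S.9) and $|T/T_0-\kappa|\ge d$ have posterior probability at most $2^p\ell^2T_0e^{-cn}$, which is exponentially small.

**Step 6. Single elements.** Set $\kappa=0$ when $\alpha>1/(4b)$. Since $T_0/k\to\rho$ and $T/k\le\ell^2$ on $\mathcal D$, Steps 4 and 5 give, in both cases,
$$\mathrm E(|T/k-\kappa\rho|\,1_{\mathcal D}\mid Y)\to0\quad\text{in probability}.$$
By (S.7), on $\mathcal D$ the average of $|\omega_{ij}-T/k|$ over pairs in $A$ is $O(Rk^{-1/2})$. So is the average of $|\omega_{ii}-(1-\rho)-T/k|$ over $i\in A$.

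With (S.6), it follows that the average over pairs of $e_{ij}=\mathrm E(|\omega_{ij}-\kappa\rho|\mid Y)$ tends to zero in probability. Call this average $\bar e$. The prior and the law of $Y$ are invariant under permutations of $A$, so the $e_{ij}$ are identically distributed. By concavity,
$$\mathrm E_{\Omega_0}\min(1,e_{12})\le\mathrm E_{\Omega_0}\min(1,\bar e)\to0.$$
The same argument applies to $\omega_{11}$, with limit $1-\rho+\kappa\rho$. This proves Part (3), which implies Parts (1) and (2). ∎

## S.2 Proof of Theorem 4.1

Let $A^\circ=A\setminus\{p\}$, $B=A^c$ and $\sigma\le1$. Constants may depend on $X$, $z$ and $v$, but not on $\sigma$. Put
$$T=\omega_{pp},\qquad\beta=\omega_{(-p)p}/T,\qquad\Phi=\Omega_{(-p)(-p)}-T\beta\beta'.$$
Then $\Omega\in\mathcal S_p$ if and only if $T>0$ and $\Phi\in\mathcal S_{p-1}$. The likelihood is
$$T^{n/2}\exp\{-T\|\sigma z+X(\beta-v_{(-p)})\|^2/2\}\,f(\Phi),\qquad f(\Phi)=|\Phi|^{n/2}e^{-\mathrm{tr}(X'X\Phi)/2}1_{\Phi\in\mathcal S_{p-1}}.$$
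Let $M_\sigma$ be the unnormalized posterior measure and $Z_\sigma$ its mass. Restricting to a fixed compact set shows that $Z_\sigma\ge c$.

Let $V=T\|\beta-v_{(-p)}\|^2+\mathrm{tr}\,\Phi$. Expanding $\Omega$ in these coordinates gives
$$\|\Omega-Tvv'\|\le C(1+\sqrt T)(1+V).\tag{S.10}$$
Since $(X,z)$ has full column rank, the likelihood multiplied by $1+V$ is at most
$$CT^{n/2}\exp\{-c(\sigma^2T+V)\}.\tag{S.11}$$

Define $\mathcal G=\{T\ge1,\ |\beta_j-v_j|\le|v_j|/2\text{ for all }j\in A^\circ\}$. Outside $\mathcal G$ we have $T\le C(1+V)$, and hence $\mathrm{tr}\,\Omega\le C(1+V)$. Therefore
$$\int_{\mathcal G^c}(1+\|\Omega\|)\,dM_\sigma\le C\int e^{-c\,\mathrm{tr}\,\Omega}\,d\Pi<\infty.\tag{S.12}$$

On $\mathcal G$, insert into (S.11) the bound
$$V\ge\sum_{j\in A^\circ}(\omega_{jp}-Tv_j)^2/T+c\sum_{i\le j<p}|\phi_{ij}|.$$
With $T$ and $\tau$ fixed, integrate first over the $\phi_{ij}$ and then over the $\omega_{jp}$. Each $\phi_{ii}$ contributes a constant. The off-diagonal elements are of four kinds.

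- For $i<j$ in $A^\circ$, we have $\omega_{ij}=a+\phi_{ij}$ with $|a|=T|\beta_i\beta_j|\ge cT$. Splitting at $|\phi|=|a|/2$ and using (2) gives $\int h_\tau(a+\phi)e^{-c|\phi|}d\phi\le C(1+\tau)/T^2$.
- For $i<j<p$ with an index in $B$, the same integral is at most $C\log(2+\tau)/(1+\tau)$ for every shift $a$, by unimodality and (3). There are at least $(k-1)(p-k)\ge k(k-1)/2$ such pairs.
- For $j\in A^\circ$, we have $h_\tau(\omega_{jp})\le C\tau/T^2$, and the Gaussian factor in $\omega_{jp}$ integrates to $C\sqrt T$.
- For $j\in B$, the factor $h_\tau(\omega_{jp})$ integrates to one.

The total power of $1+\tau$ is at most zero, and every power of $\log(2+\tau)$ is integrable under the half-Cauchy distribution. Hence, for every function $g\ge0$,
$$\int_{\mathcal G}g(T)(1+V)\,dM_\sigma\le C\int_1^\infty g(T)\,T^{\nu/2-1}e^{-c\sigma^2T}\,dT.\tag{S.13}$$
With (S.10) and (S.12), this gives
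$$\|\hat\Omega\|\le\frac C{Z_\sigma}\Big(1+\int_1^\infty T^{\nu/2}e^{-c\sigma^2T}\,dT\Big).\tag{S.14}$$
The right side is bounded if $\nu<-2$, and is $o(\sigma^{-2})$ if $\nu<0$. This proves Part (3), and Part (2) except when $\nu=0$.

Now let $\nu\ge0$. Change variables to $x=\sigma^2T$, $\zeta_j=\sqrt T(\beta_j-v_j)$ for $j\in A^\circ$, and $w_j=\omega_{jp}$ for $j\in B$. Fix $(x,\zeta,w,\tau)$ and let $\sigma\to0$. The point eventually lies in $\mathcal G$, and the prior factors converge as follows:
$$\begin{aligned}
T^2h_\tau(\omega_{ij})&\to2c_h\tau/(v_iv_j)^2,&&i,j\in A,\\
h_\tau(\beta_iw_j+\phi_{ij})&\to h_\tau(v_iw_j+\phi_{ij}),&&i\in A^\circ,\ j\in B,\\
h_\tau(w_iw_j/T+\phi_{ij})&\to h_\tau(\phi_{ij}),&&i,j\in B.
\end{aligned}$$
Each factor involving $\phi_{ij}$ converges in $L^1(e^{-c|\phi_{ij}|}d\phi_{ij})$. For the first line this follows from (2) and the splitting used above. For the other two it follows from continuity of translation in $L^1$. Since $f(\Phi)\le C\prod_{i\le j}e^{-c|\phi_{ij}|}$, the integral over $\Phi$ converges too.

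The density of $(x,\zeta,w,\tau)$ under $\sigma^\nu1_{\mathcal G}M_\sigma$ therefore converges almost everywhere to
$$x^{\nu/2-1}\exp\{-\|\sqrt x\,z+X_{A^\circ}\zeta\|^2/2\}\,\Psi(w,\tau)$$
for a positive function $\Psi$. The four bounds above dominate this density by
$$Cx^{\nu/2-1}e^{-c(x+\|\zeta\|^2)}\,\frac{\log^C(2+\tau)}{1+\tau^2}\prod_{j\in B}h_\tau(w_j).$$
Integrating the limit over $(\zeta,w,\tau)$ leaves a positive constant times $x^{\nu/2-1}e^{-rx/2}$.

If $\nu=0$, this function is not integrable, so $Z_\sigma\to\infty$ by Fatou's lemma. Then (S.14) completes Part (2).

If $\nu>0$, dominated convergence and (S.12) show that $\sigma^\nu Z_\sigma$ has a finite positive limit. They also show that the posterior law of $rx$ tends to $\chi^2_\nu$, and that $\mathrm E(x\mid Y_\sigma)\to\nu/r$. Finally, (S.10), (S.12) and (S.13) with $g(T)=\sqrt T$ give $\mathrm E(\|\Omega-Tvv'\|\mid Y_\sigma)=O(\sigma^{-1})$. Hence $\sigma^2\hat\Omega\to(\nu/r)vv'$, which proves Part (1). ∎

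## S.3 Proof of Theorem 4.2

We keep the notation of Section S.2. The bounds $Z_\sigma\ge c$ and (S.10)–(S.12) still hold, because the prior is nonzero and gives mass at most $Cx^p$ to $\{\mathrm{tr}\,\Omega\le x\}$.

Away from zero, a symmetric unimodal distribution has density at most $1/|w|$. Fix $\theta$ and repeat the integration over $\mathcal G$.

- A pair within $A^\circ$ contributes $\int e^{-c|w-a|}P_{ij,\theta}(dw)\le C/|a|\le C/T$.
- A pair $(j,p)$ with $j\in A^\circ$ contributes at most $C\sqrt T/T$.
- Every other off-diagonal element contributes at most one, and every diagonal factor at most a constant.

These bounds do not depend on $\theta$, and $F$ is finite. Hence (S.13) and (S.14) hold with $\nu_*$ in place of $\nu$, which proves Part (1).

If $X'z=0$, then $r=\|z\|^2$, and the likelihood depends on $\sigma$ only through $e^{-\sigma^2rT/2}$. Thus
$$\frac{d\log Z_\sigma}{d\log(1/\sigma)}=\sigma^2r\,\hat\omega_{pp}.$$
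By (S.12) and (S.13) with $g=1$, we have $\log Z_\sigma\le\{\max(\nu_*,0)+o(1)\}\log(1/\sigma)$. The lower limit of the derivative therefore cannot exceed $\max(\nu_*,0)$, which proves Part (2). ∎
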